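# THE ALTERNATING ALGORITHM IN BANACH SPACES: A SHARP CONVERGENCE CRITERION AND COUNTEREXAMPLES TO STILES' CONJECTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stiles conjectured in 1965 that the alternating algorithm for best approximation from the sum of two closed subspaces converges in every uniformly convex and uniformly smooth Banach space $E$. We disprove the conjecture in $\ell_p$ for every $p\in(1,\infty)$ with $p\ne2$. On the other hand, we prove strong convergence, for any finite family of closed subspaces, when the moduli of convexity of $E$ and $E^*$ satisfy $\int_0^1 dt/(\delta_E^{-1}(t)\delta_{E^*}^{-1}(t))=\infty$. The condition is sharp for classes of spaces defined by regular lower bounds on the two moduli: whenever such bounds give a finite integral, some renorming of $\ell_2$ satisfies them and the algorithm fails in it. We also obtain the corresponding results for generalized projections.

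**Key Words and Phrases:** Alternating algorithm, metric projection, generalized projection, modulus of convexity, strong convergence.

**2020 Mathematics Subject Classification:** 41A65, 46B20, 47H09, 47J25.

## 1. Introduction

Let $M_1,\dots,M_m$ be closed subspaces of a real uniformly convex and uniformly smooth Banach space $E$, and let $Y=\overline{M_1+\dots+M_m}$. For $x\in E$, consider the following problem:

$$\text{Find } y\in Y \quad\text{such that}\quad \|x-y\|=\operatorname{dist}(x,Y).$$

Its solution is the metric projection $P_Yx$. The *alternating algorithm* subtracts best approximations from one subspace at a time:

$$r_0=x,\qquad r_k=r_{k-1}-P_{M_{[k]}}r_{k-1},\qquad k\ge1, \tag{1.1}$$

where $[k]\in\{1,\dots,m\}$ is congruent to $k$ modulo $m$.

In a Hilbert space, $r_k\to x-P_Yx$ by the theorems of von Neumann [16] and Halperin [10]. Hirschfeld [11] asked whether this property characterizes Hilbert spaces. Stiles [18] showed that, for two subspaces, it holds in all finite-dimensional smooth and strictly convex spaces. He conjectured that it holds in every uniformly convex and uniformly smooth space; see [4] for the history. Deutsch [6], for $m=2$, and Pinkus [17], for all $m$, proved the following theorem.

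**Theorem 1.1.** *Let $E$ be uniformly convex and uniformly smooth. If $M_1+\dots+M_m$ is closed, then the sequence (1.1) converges strongly to $x-P_Yx$.*

Rates of convergence were studied by Bargetz and Medjic [4]. To our knowledge, the conjecture has remained open for non-closed sums, even in $\ell_p$. The product $P_{M_2}P_{M_1}$, studied for example in [3], gives a different iteration outside Hilbert spaces and is not considered here.

The question also bears on fixed point methods. Metric projections in Banach spaces are basic examples of Takahashi's demimetric mappings [19]. Eslamian, Shehu and Iyiola [7] solve split problems by using the residuals $I-S$ of such mappings in a uniformly convex and smooth space, and they add a viscosity term to obtain strong convergence. In Hilbert spaces, projection methods need some such modification for convex sets, by Hundal's example [12], but they need none for subspaces. Stiles' conjecture asserts that the residual iteration for subspaces needs none in Banach spaces either.

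In this paper we show that the conjecture is false, and we determine which regular estimates of convexity and smoothness make it true. We prove that (1.1) converges, without any assumption on the sum, if

$$\int_0^1\frac{dt}{\delta_E^{-1}(t)\,\delta_{E^*}^{-1}(t)}=\infty \tag{1.2}$$

(Theorem 3.1). For lower bounds on the moduli that are regular in the sense of Definition 2.3, this condition cannot be weakened (Theorem 3.2). We then give a counterexample in $\ell_p$, with its usual norm, for every $p\in(1,\infty)\setminus\{2\}$ (Theorem 3.3). In both counterexamples the sum of the two subspaces is dense, yet the algorithm removes only an arbitrarily small fraction of the initial error.

The convergence proof refines an idea of Jones [13] from the theory of greedy algorithms. Moving an orbit along a sphere in many short, almost lossless steps is the idea behind the Hilbert space examples in [5, 12, 14]. Those examples use a cone or at least three subspaces. Here there are only two subspaces, and the orbit is steered by the varying curvature of the norm.

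## 2. Preliminaries

All spaces are real and have dimension at least two. We write $\langle x,x^*\rangle$ for the duality pairing, $J$ for the normalized duality mapping, and $M^\perp\subset E^*$ for the annihilator of $M$. The modulus of convexity is

$$\delta_E(\varepsilon)=\inf\Big\{1-\frac{\|x+y\|}{2}:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge\varepsilon\Big\}.$$

The infimum may be restricted to unit vectors. If $E$ is uniformly convex, then $\delta_E$ is an increasing homeomorphism of $[0,2]$ onto $[0,1]$. The space $E$ is uniformly smooth if and only if $E^*$ is uniformly convex. If the modulus of smoothness of $E$ is $O(t^2)$, then $\delta_{E^*}(t)\ge ct^2$ for some $c>0$. See [9, 15] for these facts.

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The first lemma is the standard optimality condition for best approximation.

**Lemma 2.1.** *Let $M$ be a closed subspace of a uniformly convex and smooth Banach space. Then $r=x-P_Mx$ if and only if $x-r\in M$ and $Jr\in M^\perp$.*

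**Lemma 2.2.** ([8]) *There is an absolute constant $C$ such that $\delta_E(s)/s^2\le C\,\delta_E(t)/t^2$ whenever $0<s\le t\le2$.*

**Definition 2.3.** A *gauge* is a function $\varphi\in C^1[0,\infty)\cap C^2(0,\infty)$ such that $\varphi(0)=0$ and

$$0<\varphi'(t)\le t\varphi''(t)\le3\varphi'(t),\qquad t>0.$$

Integration gives

$$2\varphi(t)\le t\varphi'(t)\le4\varphi(t). \tag{2.1}$$

Hence $\varphi(t)/t^2$ is nondecreasing, $\varphi(t)/t^4$ is nonincreasing, and $\varphi(s+t)\le16(\varphi(s)+\varphi(t))$. Also $\varphi'(t)/t$ is nondecreasing. Therefore $\varphi'(t)/t$ and $\varphi''(t)$ are bounded on bounded intervals, and $t\mapsto\varphi(\sqrt t)$ is convex and superadditive. In a Hilbert space $(\mathcal H,|\cdot|)$, the parallelogram law now gives

$$\varphi\Big(\frac{|y+z|}2\Big)+\varphi\Big(\frac{|y-z|}2\Big)\le\frac{\varphi(|y|)+\varphi(|z|)}2. \tag{2.2}$$

**Example 2.4.** The function $t^r$ is a gauge for $2\le r\le4$. For $a\ge0$, the formula $\varphi'(t)=t\log^{-a}(e^a+1/t)$ defines a gauge with $\varphi(t)\asymp t^2\log^{-a}(1/t)$ near zero.

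By a *body* we mean the closed unit ball of an equivalent norm on $\mathcal H$. A body $K$ is *$\varphi$-round* if, for some $c>0$ and all $y,z\in K$, it contains the Hilbert ball with centre $(y+z)/2$ and radius $c\varphi(|y-z|)$. Equivalently, the modulus of convexity of its norm is $\gtrsim\varphi$.

**Lemma 2.5.** *Let $\varphi$ be a gauge.*

(i) *Let a body $K$ be defined by inequalities $F_\iota\le0$, where the $F_\iota$ are uniformly Lipschitz on bounded sets. Suppose that, for some $c>0$,*

$$F_\iota\Big(\frac{y+z}2\Big)\le\frac{F_\iota(y)+F_\iota(z)}2-c\varphi(|y-z|),\qquad y,z\in K.$$

*Then $K$ is $\varphi$-round.*

(ii) *The sum of two $\varphi$-round bodies is a $\varphi$-round body.*

(iii) *If $\|\cdot\|_0$ and $\|\cdot\|_1$ are equivalent norms on $\mathcal H$ and the modulus of convexity of $\|\cdot\|_0$ is $\gtrsim\varphi$, then so is that of $\|\cdot\|_0+\|\cdot\|_1$.*

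*Proof.* (i) Every $F_\iota$ is at most $-c\varphi(|y-z|)$ at the midpoint. It therefore remains nonpositive on a ball of comparable radius.

(ii) The sum is closed by weak compactness. The radii of the two midpoint balls add, and $\varphi(s)+\varphi(t)\ge\varphi(s+t)/16$.

(iii) Let $f,g$ be unit vectors for the sum norm $\|\cdot\|$, with $\|f\|_0\le\|g\|_0$. Put $\hat f=f/\|f\|_0$ and $\hat g=g/\|g\|_0$. Since $f+g=\|f\|_0(\hat f+\hat g)+(\|g\|_0-\|f\|_0)\hat g$, we have

$$2-\|f+g\|\ge\|f\|_0+\|g\|_0-\|f+g\|_0\ge\|f\|_0\big(2-\|\hat f+\hat g\|_0\big)\gtrsim\varphi(|\hat f-\hat g|).$$

Radial projection between the unit spheres of equivalent norms is Lipschitz, so $|f-g|\lesssim|\hat f-\hat g|$. $\square$

## 3. Algorithm and convergence analysis

In this section we prove the convergence theorem, then its converse, and finally the result for $\ell_p$.

**Theorem 3.1.** *Let $E$ be a uniformly convex and uniformly smooth Banach space satisfying (1.2). Then, for all closed subspaces $M_1,\dots,M_m$ and every $x\in E$, the sequence (1.1) converges strongly to $x-P_Yx$.*

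*Proof.* We have $r_k\in x+Y$, and $\|r_k\|$ is nonincreasing. By uniform convexity it suffices to show that $\|r_k\|\to\operatorname{dist}(x,Y)$.

Suppose that the limit is larger. After scaling and discarding finitely many full cycles, we may assume that $\|r_0\|\le2$, $\lim\|r_k\|=1$ and $\operatorname{dist}(r_0,Y)<1$. Put

$$\alpha=\delta_E^{-1},\qquad\beta=\delta_{E^*}^{-1},\qquad D_k=\|r_{k-1}\|-\|r_k\|,\qquad g_k=\frac{Jr_k}{\|r_k\|}.$$

Then $\sum D_k\le1$. By Lemma 2.1, $\langle r_{k-1},g_k\rangle=\|r_k\|$. Hence

$$\Big\|\frac{r_k+r_{k-1}}2\Big\|\ge\|r_k\|\ge(1-D_k)\|r_{k-1}\|,\qquad
\Big\|\frac{g_k+g_{k-1}}2\Big\|\ge\frac{\|r_k\|+\|r_{k-1}\|}{2\|r_{k-1}\|}\ge1-D_k.$$

It follows that

$$\|r_k-r_{k-1}\|\le2\alpha(D_k),\qquad\|g_k-g_{k-1}\|\le\beta(D_k). \tag{3.1}$$

Choose $v_i\in M_i$ and $\eta>0$ such that $z=r_0-\sum_iv_i$ has norm at most $1-\eta$. Put $C_0=\sum_i\|v_i\|$. For every $k$ we can write $r_k-z=\sum_iv_{i,k}$, where $v_{i,k}\in M_i$ and

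$$\sum_i\|v_{i,k}\|\le C_0+2\sum_{j\le k}\alpha(D_j).$$

Each $M_i$ is annihilated by one of $g_{k+1},\dots,g_{k+m}$. Thus (3.1) gives

$$\eta\le\langle r_k-z,g_k\rangle\le\Big(C_0+2\sum_{j\le k}\alpha(D_j)\Big)\sum_{j=k+1}^{k+m}\beta(D_j). \tag{3.2}$$

Let $\Delta_n=\max\{D_j:(n-1)m<j\le nm\}$. Given $t\in(0,1]$, take the first $n$ with $\Delta_n\le t$ and apply (3.2) with $k=(n-1)m$. We obtain

$$\frac{\eta}{m\beta(t)}\le C_0+2m\sum_{n:\,\Delta_n>t}\alpha(\Delta_n). \tag{3.3}$$

By Lemma 2.2, $\alpha(s)/\alpha(t)\lesssim\sqrt{s/t}$ for $0<t\le s\le1$. Consequently $\alpha(s)\int_0^s dt/\alpha(t)\lesssim s$. Dividing (3.3) by $\alpha(t)$ and integrating, we arrive at

$$\frac\eta m\int_0^1\frac{dt}{\alpha(t)\beta(t)}\lesssim C_0+m\sum_n\Delta_n<\infty.$$

This contradicts (1.2). $\square$

From now on, when $m=2$, we write $M_1=M$ and $M_2=N$.

**Theorem 3.2.** *For two gauges $\varphi$ and $\psi$, the following statements are equivalent.*

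(i) $\displaystyle\int_0^1\frac{dt}{\varphi^{-1}(t)\,\psi^{-1}(t)}=\infty.$

(ii) *In every Banach space $E$ with $\delta_E\gtrsim\varphi$ and $\delta_{E^*}\gtrsim\psi$, every sequence (1.1) converges strongly to $x-P_Yx$.*

*If (i) fails and $\varepsilon>0$, then there are such a space $E$ isomorphic to $\ell_2$, closed subspaces $M,N$ with dense sum, and a unit vector $x$ for which $\|r_k\|\ge1-\varepsilon$ for all $k$.*

*Proof.* By (2.1), the bounds in (ii) imply $\delta_E^{-1}\lesssim\varphi^{-1}$ and $\delta_{E^*}^{-1}\lesssim\psi^{-1}$. So (i) implies (ii) by Theorem 3.1. It remains to prove the last assertion. We first prescribe the orbit and its norming functionals, and then construct the norm.

**Step 1. The orbit.** Let $H=L_2(0,\infty)$ and $\mathcal H=H\oplus H$, with Hilbert norms denoted by $|\cdot|$. Define $(As)(\omega)=e^{-\omega}s(\omega)$ and

$$M=\{(-Aw,w):w\in H\},\qquad N=\{0\}\oplus H.$$

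These subspaces are closed, and $M+N=A(H)\oplus H$ is dense.

Fix a nonnegative $\chi\in C_c^\infty(0,1)$ with $|\chi|=1$, and put $\xi(\tau)=\chi(\cdot-\tau)$ for $\tau\ge0$. Then $|\xi(\tau)-\xi(\sigma)|\asymp\min\{1,|\tau-\sigma|\}$. Set

$$D(\tau)=\psi(e^{-\tau}),\qquad h(\tau)=e^{-\tau}\varphi^{-1}(D(\tau)),\qquad q(\tau)=1-D(\tau).$$

Thus $h=\varphi^{-1}(D)\psi^{-1}(D)$. By (2.1), for large $\tau$,

$$2D\le-D'\le4D,\qquad0\le-h'\le3h,\qquad h^2\lesssim D. \tag{3.4}$$

The function $D/h$ is nonincreasing. Since (i) fails, the substitution $t=D(\tau)$ shows that it is integrable at infinity. In particular, $D/h\to0$.

Take $\tau_0$ so large that $D\le h\le1/2$ on $[\tau_0,\infty)$. We will increase $\tau_0$ further; the implied constants below do not depend on it. Put $\tau_{k+1}=\tau_k+h(\tau_k)$, and let a subscript $k$ denote evaluation at $\tau_k$. By (3.4),

$$\sum_kD_k\lesssim\int_{\tau_0}^\infty\frac Dh\,d\tau.$$

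We may therefore assume that $R_k:=\prod_{j<k}q_j^2\ge1-\varepsilon$ for all $k$. Define

$$x_k=g_k=(\xi_k,0),\qquad
\tilde x_k=\big(q_k\xi_{k+1},\,A^{-1}(q_k^{-1}\xi_k-q_k\xi_{k+1})\big),\qquad
\tilde g_k=(\xi_k,A\xi_k).$$

The vectors $r_{2k}=R_kx_k$ and $r_{2k+1}=R_kq_k\tilde x_k$ satisfy

$$r_{2k+1}-r_{2k}\in M,\quad\tilde g_k\perp M,\qquad r_{2k+2}-r_{2k+1}\in N,\quad g_{k+1}\perp N. \tag{3.5}$$

Let $\mathcal F$ consist of the pairs $(x_k,g_k)$, the pairs $(\tilde x_k,\tilde g_k)$, and their negatives. By (3.5) and Lemma 2.1, it suffices to find an equivalent norm with the required moduli such that, for each $(x,g)\in\mathcal F$, the point $x$ maximizes $\langle\cdot,g\rangle$ on the unit ball.

**Step 2. Estimates on the pairs.** Put $d_{ij}=\min\{1,|\tau_i-\tau_j|\}$. To two members $(x,g),(x',g')$ of $\mathcal F$, with indices $i,j$, assign a number $\Gamma$ as follows:

- $\Gamma=1$ if their signs are opposite;
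- $\Gamma=d_{ij}^2$ if their signs agree and both or neither carry a tilde;
- $\Gamma=d_{ij}^2+D_i$ if their signs agree and only the member with index $i$ carries a tilde.

We claim that

$$\langle x-x',g\rangle\gtrsim\Gamma,\qquad\varphi(|x-x'|)\lesssim\Gamma. \tag{3.6}$$

Direct calculation gives

$$\langle x_j,g_i\rangle=\langle x_j,\tilde g_i\rangle=\langle\xi_j,\xi_i\rangle,\qquad
\langle\tilde x_j,g_i\rangle=q_j\langle\xi_{j+1},\xi_i\rangle,\qquad
\langle\tilde x_j,\tilde g_i\rangle=q_j^{-1}\langle\xi_j,\xi_i\rangle.$$

These numbers are nonnegative, and $\langle x,g\rangle\ge1$ on $\mathcal F$. This proves the first inequality for opposite signs. For equal signs, we have

$$\begin{aligned}
\langle x_i-x_j,g_i\rangle&=\tfrac12|\xi_i-\xi_j|^2,\\
\langle\tilde x_i-x_j,\tilde g_i\rangle&\ge D_i+\tfrac12|\xi_i-\xi_j|^2,\\
\langle x_j-\tilde x_i,g_j\rangle&=D_i+\tfrac{q_i}2|\xi_{i+1}-\xi_j|^2,\\
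\langle\tilde x_i-\tilde x_j,\tilde g_i\rangle&=q_i^{-1}-q_j^{-1}+\tfrac1{2q_j}|\xi_i-\xi_j|^2.
\end{aligned}$$

In the third line, use $d_{ij}\le d_{i+1,j}+h_i$ and $h_i^2\lesssim D_i$. In the fourth, let $i\ne j$ and $l=\min\{i,j\}$. Then $h_l\le d_{ij}$, so

$$|q_i^{-1}-q_j^{-1}|\lesssim D_ld_{ij}\le(D_0/h_0)\,d_{ij}^2.$$

For large $\tau_0$ this term is absorbed by the square. The first inequality in (3.6) follows.

The function $q(\tau)^{-1}\xi(\tau)-q(\tau)\xi(\tau+h(\tau))$ is supported in $[\tau,\tau+2]$. By (3.4), it and its $\tau$-derivative have norm $O(h)$. Their images under $A^{-1}$ therefore have norm $O(e^\tau h)=O(\varphi^{-1}(D))$. Hence $\mathcal F$ is bounded, and

$$|x_i-x_j|+|\tilde x_i-\tilde x_j|\lesssim d_{ij},\qquad|\tilde x_i-x_j|\lesssim d_{ij}+\varphi^{-1}(D_i).$$

Since $\varphi(t)\lesssim t^2$ on bounded intervals, this proves the second inequality.

**Step 3. An auxiliary norm.** Let $G(s,u)=|s|^2+\psi(|u|)$, and let $\|\cdot\|_0$ be the norm with unit ball $\{G\le1\}$. By (2.2) and Lemma 2.5(i), its modulus of convexity is $\gtrsim\psi$. Its gradient at $f\ne0$ is

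$$n(f)=\frac{\nabla G(\hat f)}{\langle\hat f,\nabla G(\hat f)\rangle},\qquad\hat f=\frac f{\|f\|_0}.$$

The denominator lies in $[2,4]$, and $\nabla G$ is Lipschitz on bounded sets. Thus $n$ is Lipschitz outside each neighbourhood of zero, and $\|\cdot\|_0$ has modulus of smoothness $O(t^2)$. The polar body $L$ of $\{G\le1\}$ is therefore $t^2$-round, and hence $\varphi$-round.

For two members of $\mathcal F$, write $n=n(g)$ and $n'=n(g')$. We claim that

$$\langle n-n',g\rangle\le\langle n-n',g-g'\rangle\lesssim\Gamma,\qquad|n-n'|^2\lesssim\Gamma. \tag{3.7}$$

The first inequality holds because $n'$ maximizes $\langle\cdot,g'\rangle$ on $L$. The others follow from boundedness for opposite signs, and from the Lipschitz property when both or neither member carries a tilde.

In the remaining case, $n(g_j)=(\xi_j,0)$. Since $|A\xi_i|\le e^{-\tau_i}$, we have $1-D_i\le\|\tilde g_i\|_0^{-2}\le1$. The formula for the gradient gives

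$$n(\tilde g_i)=\big((1+O(D_i))\xi_i,\ v_i\big),\qquad|v_i|\le\psi'(e^{-\tau_i}).$$

Thus $|v_i|\,|A\xi_i|\le4D_i$ and $|v_i|^2\lesssim D_i$, which proves (3.7).

**Step 4. The norm of $E$.** For $(x,g)\in\mathcal F$ put $y=x-a\,n(g)$. By (3.6) and (3.7), we can choose first $a>0$ and then $b>0$ so small that, for all members of $\mathcal F$,

$$\langle y,g\rangle\ge\tfrac12,\qquad b\varphi(|y|+1)\le\tfrac14,\qquad\langle y-y',g\rangle\ge b\varphi(|y-y'|).$$

Define

$$K=\{z\in\mathcal H:\ \langle z-y,g\rangle+b\varphi(|z-y|)\le0\ \text{ for all }(x,g)\in\mathcal F\}.$$

This set is closed, convex, symmetric and bounded. It contains a neighbourhood of zero and all the points $y$. By (2.2) and Lemma 2.5(i), it is a $\varphi$-round body.

Let $E$ be $\mathcal H$ with unit ball $K+aL$. Lemma 2.5(ii) gives $\delta_E\gtrsim\varphi$. The dual norm is

$$\|f\|_{E^*}=\sup_{z\in K}\langle z,f\rangle+a\|f\|_0,$$

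so Lemma 2.5(iii) gives $\delta_{E^*}\gtrsim\psi$. Finally, $\langle\cdot,g\rangle$ is maximized on $K$ at $y$ and on $L$ at $n(g)$. It is therefore maximized on $K+aL$ at $x$, as required. $\square$

The norm in Theorem 3.2 was built around the orbit. For a prescribed norm, a different construction is needed.

**Theorem 3.3.** *Let $1<p<\infty$, $p\ne2$, and $\varepsilon>0$. There are closed subspaces $M,N$ of $\ell_p$ with dense sum and a unit vector $x$ such that*

$$\big\|\big((I-P_N)(I-P_M)\big)^kx\big\|\ge1-\varepsilon,\qquad\forall k\ge0.$$

*Proof.* We make the orbit follow a polygon close to the unit sphere. Each side is given a pair of auxiliary coordinates. When their mean is $\sigma$, motion along that side has speed proportional to $\sigma^{2-p}$. Further coordinates decay at prescribed rates and change $\sigma$, so that motion along each side is switched off after its turn.

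Put $p'=p/(p-1)$ and $j(t)=|t|^{p-1}\operatorname{sgn}t$. We apply $j$ coordinatewise, so that $j(y)$ is a positive multiple of $Jy$. Let $\nu_0$ be a large integer. All implied constants depend only on $p$.

**Step 1. The polygon.** Take coordinate vectors $e_\nu$, $\nu\ge\nu_0$, and let

$$I_\nu=\{i\in\mathbb N:\nu^3\le i<(\nu+1)^3\},\qquad i_0=\nu_0^3.$$

Parametrize the arc $\{se_\nu+te_{\nu+1}:s,t\ge0,\ s^p+t^p=1\}$ by $t-s\in[-1,1]$, and divide this interval into $|I_\nu|$ equal parts. Denote the resulting points by $u_i$, starting with $u_{\nu^3-1}=e_\nu$ and ending with $u_{(\nu+1)^3-1}=e_{\nu+1}$.

For $i\in I_\nu$, choose a unit vector $d_i\in\operatorname{span}\{e_\nu,e_{\nu+1}\}$ with $\langle d_i,j(u_i)\rangle=0$. These vectors span that plane. Put $\pi_i=\langle u_{i-1},j(u_i)\rangle\in[0,1]$.

Each coordinate of $u_i-u_{i-1}$ has absolute value at most $2/|I_\nu|$. Each of the two coordinates of $j(u_i)$ has total variation one along the arc. Hence

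$$\sum_{i\in I_\nu}(1-\pi_i)\le\sum_{i\in I_\nu}\langle u_i-u_{i-1},j(u_i)-j(u_{i-1})\rangle\le\frac4{|I_\nu|}\lesssim\nu^{-2}. \tag{3.8}$$

**Step 2. The subspaces.** Let $\kappa=\lceil2p\rceil$. For $i\ge i_0$ put $T_i=(i!)^{\kappa+3}$, $\gamma_i=2^{-6pi}$ and

$$Q_i(t)=\sum_{l=0}^iq_{i,l}t^l=\begin{cases}2^{-i}+(1-t)^i,&p>2,\\ 2^{-i}+t,&p<2.\end{cases}$$

For $1\le l\le i$ let $\omega_{i,l}=2^i\gamma_iq_{i,l}$, so that $\sum_l|\omega_{i,l}|\le4^i\gamma_i$. Define positive numbers by

$$\lambda_i^2=\frac{T_i}{i^\kappa}\big(\gamma_iQ_i(1)\big)^{2-p},\qquad
\lambda_{i,0}^{-p'}=\frac{4^{-i}\gamma_i}{T_{2i}},\qquad
\lambda_{i,l}^{-p'}=2^{l/T_i}-1\quad(1\le l\le i).$$

Label the remaining coordinate vectors of $\ell_p$ as $f_i^+$, $f_i^-$, $b_{i,l}$ $(0\le l\le i)$ and $c_{i,l}$ $(1\le l\le i)$, where $i\ge i_0$. Write $s_i=f_i^++f_i^-$ and $t_i=f_i^+-f_i^-$.

Let $N$ be the closed span of all $t_i$ and $b_{i,l}$. Let $M$ be the closed span of

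$$m_i=d_i+\lambda_it_i,\qquad m_{i,0}=s_i+\lambda_{i,0}b_{i,0},\qquad m_{i,l}=c_{i,l}+\omega_{i,l}s_i+\lambda_{i,l}b_{i,l}\quad(1\le l\le i).$$

The sum $M+N$ contains every coordinate vector, so it is dense. The mapping $I-P_N$ sets the $b$-coordinates to zero and replaces the two $f_i^\pm$-coordinates by their mean. We start from

$$x=e_{\nu_0}+\sum_{i\ge i_0}\Big(\gamma_iQ_i(1)s_i+2^{-i}\sum_{l=1}^ic_{i,l}\Big).$$

Then $\|x\|\to1$ as $\nu_0\to\infty$. In particular, we may assume that all iterates have norm at most $2$.

Put $y_k=r_{2k-1}$. Each generator of $M$ has its own $t_i$- or $b_{i,l}$-component, and each coordinate occurs in only finitely many generators. Therefore we can write, coordinatewise,

$$y_k-r_{2k-2}=\sum_ia_{i,k}m_i+\sum_{i,l}a_{i,l,k}m_{i,l}.$$

Let $z_k$ be the part of $r_{2k}$ on the coordinates $e_\nu$, let $\theta_{i,l,k}$ be its $c_{i,l}$-coordinate, and let $\sigma_{i,k}$ be its common $f_i^\pm$-coordinate. The vector $y_k$ has the same $e$- and $c$-coordinates as $r_{2k}$. Its $f_i^\pm$-coordinates are $\sigma_{i,k}\pm\lambda_ia_{i,k}$, and its $b_{i,l}$-coordinate is $\lambda_{i,l}a_{i,l,k}$. By Lemma 2.1, $j(y_k)$ annihilates every generator of $M$.

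**Step 3. The auxiliary coordinates.** Fix $i$ and $l\ge1$, and write $\theta_k=\theta_{i,l,k}$. The equation $\langle m_{i,l},j(y_k)\rangle=0$ gives

$$\lambda_{i,l}^p\,j(\theta_{k-1}-\theta_k)=j(\theta_k)+O(4^i\gamma_i).$$

On bounded intervals, $j^{-1}$ is Hölder continuous with exponent $\min\{1,1/(p-1)\}$. By the choice of $\gamma_i$, it follows that

$$\theta_{k-1}-\theta_k=(2^{l/T_i}-1)\big(\theta_k+O(16^{-i})\big).$$

Thus $\theta_k$ is a convex combination of $\theta_{k-1}$, with weight $2^{-l/T_i}$, and a number of size $O(16^{-i})$. Uniformly in $k$, we obtain

$$\theta_{i,l,k}=2^{-i}2^{-lk/T_i}+O(16^{-i}).$$

The equation $\langle m_{i,0},j(y_k)\rangle=0$ gives $|a_{i,0,k}|\lesssim4^{-i}\gamma_i/T_{2i}$. Hence, for $k\le T_{2i}$,

$$\begin{aligned}
\sigma_{i,k}&=\gamma_iQ_i(1)+\sum_{l=1}^i\omega_{i,l}(\theta_{i,l,k}-2^{-i})+\sum_{n=1}^ka_{i,0,n}\\
&=\gamma_i\big(Q_i(2^{-k/T_i})+O(4^{-i})\big).
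\end{aligned}$$

Since $Q_i\ge2^{-i}$ on $[0,1]$, for large $\nu_0$ we get

$$\sigma_{i,k}\asymp\gamma_iQ_i(2^{-k/T_i}),\qquad k\le T_{2i}. \tag{3.9}$$

**Step 4. The speed along each side.** Put $G_{i,k}=\langle d_i,j(z_k)\rangle$, so that $|G_{i,k}|\lesssim1$. The equation $\langle m_i,j(y_k)\rangle=0$ reads

$$G_{i,k}+\lambda_i\big[j(\sigma_{i,k}+w)-j(\sigma_{i,k}-w)\big]=0,\qquad w=\lambda_ia_{i,k}.$$

Let $k\le T_{2i}$. The bracket is odd and increasing in $w$, and at $w=\sigma_{i,k}/2$ it is a positive constant times $\sigma_{i,k}^{p-1}$. By (3.9),

$$\lambda_i\sigma_{i,k}^{p-1}\ge T_i^{1/2}\,2^{-O(i)},$$

and the right side tends to infinity with $i$. For large $\nu_0$ this forces $|w|\le\sigma_{i,k}/2$. The mean value theorem now gives

$$a_{i,k}=-\mu_{i,k}G_{i,k},\qquad
\mu_{i,k}\asymp\frac{\sigma_{i,k}^{2-p}}{\lambda_i^2}\asymp\frac{i^\kappa}{T_i}\left(\frac{Q_i(2^{-k/T_i})}{Q_i(1)}\right)^{2-p}.$$

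For either choice of $Q_i$, it follows that

$$\begin{cases}
\mu_{i,k}\asymp i^\kappa/T_i,&k\le T_i,\\
\mu_{i,k}\lesssim2^{-|p-2|i}\,i^\kappa/T_i,&iT_i\le k\le T_{2i}.
\end{cases} \tag{3.10}$$

Put $k_i=iT_i$ for $i\ge i_0$, $k_{i_0-1}=0$ and $W_i=\{k:k_{i-1}<k\le k_i\}$. We claim that

$$\sum_{k\le k_{(\nu+2)^3},\ k\notin W_i}|a_{i,k}|\lesssim i^{-2},\qquad i\in I_\nu. \tag{3.11}$$

By (3.10), the times before $W_i$ contribute $O(k_{i-1}i^\kappa/T_i)=O(i^{-2})$. For the later times, note that $(\nu+2)^3=i+O(i^{2/3})$. For large $\nu_0$ this gives

$$k_{(\nu+2)^3}\le T_{2i},\qquad k_{(\nu+2)^3}\le T_i\exp\big(O(i^{2/3}\log i)\big).$$

Their contribution is therefore at most $2^{-|p-2|i}\exp(O(i^{2/3}\log i))$. This is $O(i^{-2})$ because $p\ne2$, and (3.11) follows.

**Step 5. Following the polygon.** Let $z_k^\nu$ be the part of $z_k$ in $\operatorname{span}\{e_\nu,e_{\nu+1}\}$. For $i\in I_\nu$ and $k\in W_i$, write

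$$z_k^\nu-z_{k-1}^\nu=a_{i,k}d_i+\rho_k,\qquad\eta_i=\sum_{k\in W_i}\|\rho_k\|.$$

Only the $O(\nu^2)$ directions with indices in $I_{\nu-1}\cup I_\nu\cup I_{\nu+1}$ affect this plane. By (3.11),

$$\sum_{i\in I_\nu}\eta_i\lesssim\nu^{-4}. \tag{3.12}$$

Fix $i\in I_\nu$, and write $z_k^\nu=\alpha_ku_i+\beta_kd_i$ for $k_{i-1}\le k\le k_i$. Here $\alpha_k=\langle z_k,j(u_i)\rangle$, and the two coefficient functionals have norms at most $1$ and $2$. On bounded intervals, $(j(s)-j(t))(s-t)\gtrsim|s-t|^{\max\{p,2\}}$. Hence

$$\beta_kG_{i,k}=\langle z_k^\nu-\alpha_ku_i,\ j(z_k^\nu)-j(\alpha_ku_i)\rangle\gtrsim|\beta_k|^{\max\{p,2\}}. \tag{3.13}$$

In particular $\beta_kG_{i,k}\ge0$. Since $a_{i,k}=-\mu_{i,k}G_{i,k}$ with $\mu_{i,k}>0$, we obtain

$$|\beta_k|+\mu_{i,k}|G_{i,k}|\le|\beta_{k-1}|+2\|\rho_k\|,\qquad k\in W_i. \tag{3.14}$$

Summation gives $\sum_{k\in W_i}\mu_{i,k}|G_{i,k}|\lesssim1$. At least $T_i/2$ elements of $W_i$ are at most $T_i$. By (3.10), one of them satisfies $|G_{i,k}|\lesssim i^{-\kappa}$, and then $|\beta_k|\lesssim i^{-2}$ by (3.13). Applying (3.14) from that time on, we get $|\beta_{k_i}|\lesssim i^{-2}+\eta_i$.

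Put $H_i=\langle z_{k_i},j(u_i)\rangle$, so that $|H_i|\le2$ and $H_{i_0-1}=1$. Motion along $d_i$ does not change $\alpha_k$. We have therefore shown that

$$\|z_{k_i}^\nu-H_iu_i\|\lesssim i^{-2}+\eta_i,\qquad|H_i-\langle z_{k_{i-1}},j(u_i)\rangle|\le\eta_i.$$

If $i$ is not the first element of $I_\nu$, these estimates give

$$H_i\ge\pi_iH_{i-1}-O(i^{-2}+\eta_{i-1}+\eta_i).$$

If $i=\nu^3$, then $u_{i-1}=e_\nu$, and the $e_\nu$-coordinate of $z_{k_{i-1}}$ equals $H_{i-1}$. Its $e_{\nu+1}$-coordinate started at zero and is affected only by indices in $I_\nu\cup I_{\nu+1}$, whose time windows have not yet begun. By (3.11), that coordinate is $O(\nu^{-4})$. Thus

$$H_i\ge\pi_iH_{i-1}-O(\nu^{-4}+\eta_i).$$

Adding these inequalities and using (3.8) and (3.12), we conclude that

$$\|r_{2k_i}\|\ge H_i\ge1-O(1/\nu_0),\qquad\forall i\ge i_0.$$

The norms $\|r_k\|$ are nonincreasing, so the same bound holds for all $k$. Taking $\nu_0$ large and normalizing $x$ completes the proof. $\square$

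For a closed subspace $U$ of a uniformly convex and uniformly smooth space $F$, the *generalized projection* $\Pi_Uy$ is the minimizer over $v\in U$ of $\|v\|^2-2\langle v,Jy\rangle+\|y\|^2$.

**Theorem 3.4.** (i) *If $F$ is uniformly convex, uniformly smooth and satisfies (1.2), then*

$$(\Pi_{U_m}\cdots\Pi_{U_1})^ky\to\Pi_{U_1\cap\dots\cap U_m}y$$

*strongly, for all closed subspaces $U_1,\dots,U_m$ and all $y\in F$.*

(ii) *If $1<p<\infty$ and $p\ne2$, there are closed subspaces $U,V$ of $\ell_p$ with $U\cap V=\{0\}$ and a point $y$ such that $(\Pi_V\Pi_U)^ky$ converges to zero weakly but not strongly.*

*Proof.* Write $F=E^*$. For a closed subspace $M$ of $E$, the point $v=\Pi_{M^\perp}Jx$ is characterized by $v\in M^\perp$ and $x-J^{-1}v\in M$. Lemma 2.1 therefore gives the known identity (see [1, 4])

$$\Pi_{M^\perp}Jx=J(x-P_Mx). \tag{3.15}$$

Condition (1.2) is symmetric in $E$ and $E^*$, and $J$ is norm continuous. So (i) follows from Theorem 3.1.

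For (ii), apply Theorem 3.3 in $E=\ell_{p'}$ with $\varepsilon=1/2$. Take $U=M^\perp$, $V=N^\perp$ and $y=Jx$. Then $U\cap V=\{0\}$, and the iterates $Jr_{2k}$ have norm at least $1/2$. Estimate (3.1), whose proof did not use (1.2), shows that $\|Jr_k-Jr_{k-1}\|\to0$. Hence every weak cluster point of the iterates belongs to $U\cap V$. $\square$

## 4. Examples

In this section we apply the results of Section 3 to concrete classes of spaces.

**Example 4.1.** Let $a,b\ge0$, and consider all Banach spaces satisfying, near zero,

$$\delta_E(t)\gtrsim\frac{t^2}{\log^a(1/t)},\qquad\delta_{E^*}(t)\gtrsim\frac{t^2}{\log^b(1/t)}.$$

For the gauges of Example 2.4, the integrand in Theorem 3.2 is comparable to $t^{-1}\log^{-(a+b)/2}(1/t)$ near zero. Thus the alternating algorithm converges in all these spaces if and only if

$$a+b\le2.$$

In particular, quadratic bounds on both moduli suffice. A quadratic bound on just one of them does not, even for spaces isomorphic to a Hilbert space.

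**Example 4.2.** The iteration (1.1) takes place in the closed span of $x$ and the subspaces. By Theorem 3.3, Stiles' conjecture therefore fails in every uniformly convex and uniformly smooth space containing an isometric copy of $\ell_p$ with $p\ne2$. For $1<p<\infty$ and $p\ne2$, this includes all infinite-dimensional spaces $L_p(\mu)$, the Sobolev spaces $W^{k,p}(\Omega)$ with their usual norms, and the Schatten class $S_p$.

**Remark 4.3.**

(1) Theorem 3.2 characterizes classes of spaces defined by their moduli. Condition (1.2) is not necessary for an individual space. For instance, Theorem 1.1 covers all finite-dimensional smooth and strictly convex spaces.

(2) By (3.15), $J$ carries the anchored iteration
$$x_{n+1}=\beta_nx+(1-\beta_n)(I-P_N)(I-P_M)x_n$$
into a Halpern-type method for generalized projections. Such methods converge strongly when $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$; see [2]. These are the conditions placed on the viscosity weights in [7]. Theorem 3.3 shows that in $\ell_p$, $p\ne2$, the anchor cannot be omitted, even for two linear constraints.
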